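# Completing Almost All of Any Low-Rank Real Matrix from an Explicit Set of $n\,r^{1+o(1)}$ Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse evaluation schemes for kernel regression, like most of matrix completion, choose their entries at random. The usual deterministic substitutes are expander graphs, whose guarantees need order $r^2$ entries per row at rank $r$. We remove this quadratic loss. We construct an explicit set with $(r/\varepsilon)^{1+o(1)}$ entries per row. From these entries, a deterministic polynomial-time algorithm recovers every real $n\times n$ matrix of rank $r$, to any prescribed accuracy, outside $\varepsilon n$ rows and columns. No incoherence, conditioning or genericity is assumed. The guarantee is stable in nuclear norm, and the number of entries per row is optimal up to the $o(1)$ in the exponent. For kernel matrices, every positive semidefinite completion satisfies the guarantee. Under a Gaussian process model, one completion nearly attains the risk of exact kernel ridge regression, provided that the predictor may abstain on a small fraction of the points. The construction uses randomness extractors that are secure against quantum side information.

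## 1 Introduction

Given responses $y\in\mathbb R^n$ and a positive semidefinite (PSD) kernel matrix $K$, kernel ridge regression solves

$$\min_{u\in\mathbb R^n}\ \|y-Ku\|_2^2+\lambda\langle u,Ku\rangle. \tag{1}$$

The fitted values are $K(K+\lambda I)^{-1}y$. When $K$ is close to rank $r$, one hopes to compute them from about $nr$ entries. Bach [Bac12] samples columns for this purpose. Hakim Javadi and Deshpande [HD14] sample $O(r)$ scattered entries per row at every gradient step. They rely on a spectral estimate for sparse random graphs from [KMO10], and suggest that a "product" graph might recover a square-root factor lost in their analysis.

We ask whether the randomness is needed. Can one write down about $r$ entries per row, once and for all, that work for every matrix of rank $r$? Some rows must be given up, because a matrix may be supported on unobserved entries. The appropriate goal is therefore recovery outside a small fraction of the rows and columns.

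For random entries much is known. Incoherent matrices can be recovered in full from nearly $nr$ entries [CT10, KMO10], and sharp bounds have appeared recently [Har26, YCT+26]. Without incoherence, Kelner, Li, Liu, Sidford and Tian [KLL+23] recover 99% of the rows and columns of a fixed matrix from $n^{1+o(1)}r$ random entries.

Deterministic results are mainly of two kinds. Patterns with $O(nr)$ entries, such as fixed columns or overlapping principal blocks [BY14], require prescribed submatrices to have rank $r$. Patterns based on expanders [HSS14, BJ14, BDM+24] are analyzed through the spectral gap, which loses a square root. For example, Bhojanapalli and Jain [BJ14] obtain full recovery from order $nr^2$ entries, under a strong incoherence condition. Section 3 shows that the spectral gap alone cannot beat $r^2$.

We construct a pattern with $r^{1+o(1)}$ entries per row that recovers 99% of every rank-$r$ real matrix in polynomial time. To our knowledge, no explicit pattern with $o(r^2)$ entries per row was known to have this property, even with unlimited computation. The pattern is a product graph: the support of $NN^{\mathsf T}$ for a sparse incidence matrix $N$.

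## 2 Algorithm and main results

Throughout, $C$ and $c$ are positive universal constants. For a symmetric matrix $M$, write $M=M_+-M_-$ for its positive and negative parts, $|M|=M_++M_-$, and $\|M\|_*=\operatorname{tr}|M|$. The matrix $M_S$ is $M$ with all entries outside $S\times S$ set to zero. If $x_j$ are the eigenvalues of $|M|$ and $Z$ is PSD, define the *soft rank* and the *effective dimension* by

$$r_\lambda(M)=\sum_j\min(x_j/\lambda,1),\qquad d_\lambda(Z)=\operatorname{tr}Z(Z+\lambda I)^{-1}.$$

The diagonal entries $\ell_i^\lambda(Z)$ of $Z(Z+\lambda I)^{-1}$ are the *leverage scores*.

The pattern $\Omega\subseteq[n]^2$ depends on $n$ and an integer $L$, and is constructed in Section 4. Let $A$ be the unknown symmetric matrix, and let $\lambda>0$ be an accuracy parameter. Call a pair $(X,P)$ of symmetric matrices *feasible* if $X=A$ on $\Omega$ and $-P\preceq X\preceq P$. Set

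$$\gamma=10^{-4},\qquad \theta=\frac{\gamma L}{48n}.$$

The algorithm maintains a feasible pair and a diagonal matrix $\Lambda$. Initially $X$ is zero off $\Omega$, $\Lambda=\lambda I$ and $P=n\alpha I$, where $\alpha$ is the largest observed absolute value. With

$$\ell_i=1-\Lambda_{ii}\big[(P+\Lambda)^{-1}\big]_{ii},\qquad d=\sum_i\ell_i=\operatorname{tr}\big[(P+\Lambda)^{-1}P\big],$$

it repeats the first applicable step below.

1. If some $i$ has $\ell_i>4\theta$, double $\Lambda_{ii}$.
2. If some $i$ has $\ell_i<\theta/2$ and $\Lambda_{ii}>\lambda$, halve $\Lambda_{ii}$.
3. Find a feasible $(X',P')$ that minimizes $\operatorname{tr}[(P+\Lambda)^{-1}P']$ up to additive error $1$. If its value is at most $d-1$, replace $(X,P)$ by $(X',P')$. Otherwise return $X$.

Step 3 is a semidefinite program. It is the log-det heuristic of Fazel, Hindi and Boyd [FHB03]. Steps 1 and 2 give each row its own regularization, which replaces an incoherence assumption.

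**Theorem 1.** *For all $16\le L\le n$ one can construct, deterministically and in time polynomial in $n$, a symmetric set $\Omega$ with at most*

$$L\exp\big(C(\log\log L)^3\big)$$

*entries in each row and the following property. Let $A$ be any real symmetric $n\times n$ matrix, let $\lambda>0$, and let $r\ge\max(1,r_\lambda(A))$. Then the algorithm returns $X$ such that, for some $S\subseteq[n]$,*

$$|S^c|\le Cnr/L,\qquad \|(X-A)_S\|_*\le C\lambda r.$$

*For rational inputs its running time is polynomial in $n$ and the bit lengths of $\lambda$ and the observed entries.*

For a kernel matrix $K$, call a PSD matrix that agrees with $K$ on $\Omega$ a *completion*. No rank constraint is imposed. The next two theorems use the same $\Omega$.

**Theorem 2.** *Let $K$ be PSD.*

*(a) For every completion $Z$ and every $\lambda>0$ there is a set $S$ with $|S^c|\le3nr_\lambda(K)/L$ and $\|(Z-K)_S\|_*\le3\lambda r_\lambda(K)$.*

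*(b) If $K$ has rank at most $r$, where $r\ge1$, then Gaussian elimination on the observed entries finds in polynomial time a set $S$ with $|S^c|\le10nr/L$, together with the exact matrix $K_S$.*

Part (b) allows (1) to be solved exactly on the retained training points. For general kernels, consider the model $y=f+\xi$, with independent $f\sim\mathcal N(0,K)$ and $\xi\sim\mathcal N(0,\lambda I)$. The fit from (1) is then the optimal estimator of $f$, and its total risk is $\lambda d_\lambda(K)$.

**Theorem 3.** *In this model, suppose that $d_\lambda(K)\ge1$ and $1/\log L\le\varepsilon\le1$. Put $\tau=\varepsilon L/(2n)$, and let $Z$ minimize the convex function $\sum_i\exp(-\ell_i^\lambda(Z)/\tau)$ over all completions. Define $\hat f=Z(Z+\lambda I)^{-1}y$ and $p_i=\exp(-\ell_i^\lambda(Z)/\tau)$. Then*

$$\sum_i p_i\,\mathbb E(\hat f_i-f_i)^2\le(1+\varepsilon)\lambda d_\lambda(K),\qquad \sum_i(1-p_i)\le\frac{4n\,d_\lambda(K)}{\varepsilon L}.$$

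Here $p_i$ can be read as the probability of making a prediction at point $i$.

**Remark 2.1.** If $A$ has rank $r$, then $r_\lambda(A)\le r$ for every $\lambda$. Taking $L$ of order $r/\varepsilon$ gives the result in the abstract, with a pattern that does not depend on the accuracy. (If this $L$ exceeds $n$, observe everything.) If $A$ is within nuclear distance $\Delta$ of rank $r$, then $\lambda=\Delta/r$ gives error $O(\Delta)$. A nonsymmetric matrix is handled by applying Theorem 1 to $\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$.

**Remark 2.2.** The set $S$ in Theorem 1 is not identified. In general it cannot be, as a matrix supported on one unobserved pair shows. The improvement over expanders is asymptotic, since the constants are large. The algorithm is also slower than the randomized one of [KLL+23], whose noise guarantee is in Frobenius norm.

The main step of the analysis is a reverse Jensen inequality: the effective dimension of a PSD matrix with bounded leverage scores can be read off an explicit family of small principal blocks. Using extractors to beat an eigenvalue bound is an idea of Wigderson and Zuckerman [WZ99]. We need to average matrices rather than scalars, which is what security against quantum side information provides. Our composition with an expander follows [GW97, RVW00]. The rescaling arguments are in the spirit of [For02, BDWY11], and the reweighting of leverage scores comes from [CLM+15].

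## 3 Examples

**A lower bound.** Take any symmetric pattern containing the diagonal, and view it as a graph. Suppose that $r$ disjoint independent sets cover $N\ge2r$ indices. Let $K=\sum_{k\le r}v_kv_k^{\mathsf T}$, where $v_k$ has entries $\pm1$ on the $k$th set and zeros elsewhere.

There are at least $2^{N-r}\ge2^{N/2}$ such kernels, and all give the same observations. A fixed output $X$ can satisfy $\|(X-K)_S\|_*<1$ with $|S^c|\le b$ for at most $\sum_{j\le b}\binom Nj2^j$ of them. Any decoder that succeeds on all of them therefore has $b\ge cN$.

A pattern with at most $D$ entries per row is $D$-colorable. If $r\le D\le n/2$, its $r$ largest color classes give $b\ge cnr/D$. Thus Theorem 1 is optimal up to the factor $\exp(C(\log\log L)^3)$.

**Fixed columns.** If the pattern consists of the diagonal and at most $n/2$ fixed rows and columns, the remaining indices form one independent set. A constant fraction of the rows is lost already at rank one.

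**Optimal expanders.** Let $q$ be an odd prime and $n=q^2$. The Paley graph on $\mathbb F_{q^2}$ has degree $(n-1)/2$ and nontrivial eigenvalues $(-1\pm q)/2$, so it is Ramanujan. For a nonsquare $g$, the $q$ cosets of $g\mathbb F_q$ are independent sets. At rank $r=q$, this pattern has about $r^2/2$ entries per row and still loses a constant fraction of the rows.

## 4 Proof of Theorem 1

The construction uses two known results. The first is the security of Trevisan's extractor [Tre01] against quantum side information [DPVR12, Section 5.1]. We state it in matrix language, with weakened parameters. Its hypothesis on $\omega$ is the conditional min-entropy condition.

**Proposition 4.1** (De, Portmann, Vidick, Renner). *There is a universal constant $C_0$ such that, for all $1\le u\le k$ and $0<\delta\le1/2$, there is a map $\mathrm{Ext}:\{0,1\}^k\times\{0,1\}^t\to\{0,1\}^u$ with $t\le C_0\log^3(2k/\delta)$, computable in time polynomial in $k/\delta$, with the following property. Let $\omega_b$, $b\in\{0,1\}^k$, be PSD matrices with total trace $1$. Suppose that $\omega_b\preceq\omega$ for all $b$, where $\operatorname{tr}\omega\le2^{-u}(\delta/k)^{C_0}$. Then, for a uniform seed $s$,*

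$$\mathbb E_s\sum_{y\in\{0,1\}^u}\Big\|\sum_{b:\,\mathrm{Ext}(b,s)=y}\omega_b-2^{-u}\sum_b\omega_b\Big\|_*\le\delta.$$

**Proposition 4.2** (Margulis, Gabber, Galil; see [HLW06, Theorem 8.2]). *For every $v\ge1$ there are eight explicit permutations of $\mathbb Z_v^2$ whose averaging operator has norm at most $5\sqrt2/8<0.9$ on functions of mean zero.*

Consider a list of subsets of $[n]$, called *blocks*, and a nominal block size $m>0$. Let $B$ be a uniformly chosen block. For matrices $\rho_1,\dots,\rho_n$, write

$$\rho_B=\frac1m\sum_{i\in B}\rho_i,\qquad\bar\rho=\frac1n\sum_{i=1}^n\rho_i.$$

We call the list an *$(R,\delta)$-sampler* if $\mathbb P(i\in B)\le m/n$ for every $i$, and if

$$\mathbb E_B\|\rho_B-\bar\rho\|_*\le\delta\,(\operatorname{tr}\bar\rho+q/R) \tag{2}$$

for every $q$ and all $q\times q$ matrices $0\preceq\rho_i\preceq I$.

**Lemma 4.3.** *For all $n$, $R\ge16$ and $0<\delta\le1/2$, put $E=\exp\big(C\log^3(\delta^{-1}\log R)\big)$. There is an $(R,\delta)$-sampler, constructible in time polynomial in $n$ and $E$, such that $\bigcup_BB\times B$ has at most $RE$ entries in each row.*

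Define the local effective dimension $d_\lambda^{\rm loc}(Z)=\mathbb E_B\,d_{\lambda m/n}(Z_B)$.

**Lemma 4.4.** *Let $0<\eta<1$ and $\delta=c\eta$, and take an $(L/\delta^2,\delta)$-sampler. Every PSD matrix $Z$ satisfies $d_\lambda^{\rm loc}(Z)\le d_\lambda(Z)$. If also $\ell_i^\lambda(Z)\le L/n$ for all $i$, then*

$$d_\lambda(Z)\le(1+\eta)\,d_\lambda^{\rm loc}(Z)+\eta.$$

These lemmas are proved in Appendices A and B. From now on, fix

$$\eta=\frac{\gamma}{15\lceil\log_2L\rceil},$$

take the sampler of Lemma 4.3 with the parameters of Lemma 4.4, and let $\Omega$ be the union of the diagonal and all the sets $B\times B$. This pattern has the size and construction time stated in Theorem 1.

We use the following consequences of Weyl's inequalities.

- We have $r_\lambda(M)=\min\{\operatorname{rank}M_1+\|M_2\|_*/\lambda:\ M=M_1+M_2\}$, so $r_\lambda$ is subadditive.
- Neither $r_\lambda$ nor $d_\lambda$ increases under $M\mapsto UMU^{\mathsf T}$ when $\|U\|\le1$.
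- If $K$ is PSD and $M\succeq-K$, then $r_\lambda(M_-)\le r_\lambda(K)\le2d_\lambda(K)$.

The next lemma says that an evenly spread matrix vanishing on $\Omega$ has almost all its nuclear norm in small eigenvalues.

**Lemma 4.5.** *Let $M$ be symmetric and vanish on $\Omega$, with $|M|_{ii}\le\lambda L/n$ for all $i$. Then the eigenvalues of $|M|$ that exceed $\lambda$ have sum at most $\gamma\|M\|_*$.*

*Proof.* Let $x_j$ be the eigenvalues of $|M|$, and let $T=\sum_jx_j\le\lambda L$. Fix $t\ge\lambda$. On each block $M_B=0$, so $|M|_B=2(M_+)_B=2(M_-)_B$. The first part of Lemma 4.4 gives

$$d_t^{\rm loc}(|M|)\le\tfrac12\big(d_t(2M_+)+d_t(2M_-)\big)=\sum_j\frac{x_j}{2x_j+t}.$$

Since $\ell_i^t(|M|)\le|M|_{ii}/t\le L/n$, the second part gives

$$\sum_j\frac{x_j^2}{(x_j+t)(2x_j+t)}=d_t(|M|)-\sum_j\frac{x_j}{2x_j+t}\le\eta\Big(\frac Tt+1\Big).$$

If $t<x_j\le2t$, the $j$th term on the left is at least $2x_j/(15t)$. Such an eigenvalue exists only if $t\le T$. Hence the eigenvalues in $(t,2t]$ have sum at most $15\eta T$. Finally, $\lceil\log_2L\rceil$ such intervals cover $(\lambda,\lambda L]$. ∎

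Trimming a few rows removes the hypothesis on the diagonal. Let $\Pi_S$ denote the coordinate projection onto $S$.

**Lemma 4.6.** *Let $M_0$ be symmetric and vanish on $\Omega$, and suppose $M_0\succeq-K$ with $K$ PSD. For every $\lambda>0$ there is a set $S$ such that $M=(M_0)_S$ satisfies*

$$|S^c|\le3nr_\lambda(K)/L,\qquad\|M\|_*\le3\lambda r_\lambda(K),\qquad|M|\preceq\lambda\Pi_S+\Gamma,$$

*where $\Gamma$ is PSD and $\operatorname{tr}\Gamma\le\gamma\|M\|_*$.*

*Proof.* For any symmetric $M$ and diagonal $U$, splitting $M$ into its two parts gives

$$\|UMU\|_*\le\sum_iU_{ii}^2\,|M|_{ii}. \tag{3}$$

Put $\mu=\lambda L/n$. Minimize $\|DM_0D\|_*-2\mu\sum_i\log D_{ii}$ over diagonal $D$ with entries in $(0,1]$. The minimum is attained. Let $M_1=DM_0D$ at a minimizer, and let $T=\|M_1\|_*$.

By (3), multiplying $D_{ii}$ by $t$ increases the objective by at most $(t^2-1)|M_1|_{ii}-2\mu\log t$. This expression must be nonnegative for every admissible $t$. Differentiating at $t=1$ shows that $|M_1|_{ii}\le\mu$, with equality whenever $D_{ii}<1$.

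The matrix $M_1$ vanishes on $\Omega$, so its trace is zero. Also $M_1\succeq-DKD$. Lemma 4.5 gives

$$T/2=\operatorname{tr}(M_1)_-\le\gamma T+\lambda r_\lambda(K),$$

and hence $T\le3\lambda r_\lambda(K)$.

Delete all indices with $D_{ii}<1$. What remains is a principal submatrix of $M_0$. Then, while the current matrix $M$ has an index with $|M|_{ii}>\mu$, delete that index. By (3), the nuclear norm falls by at least $\mu$ per deleted index in both stages. Thus at most $T/\mu$ indices are deleted. Lemma 4.5 applies to the final matrix, and we take $\Gamma$ to be the part of $|M|$ with eigenvalues above $\lambda$. ∎

*Proof of Theorem 1.* **Running time.** Consider the potential

$$F=\log\det(I+\Lambda^{-1}P)+\theta\sum_i\log(\Lambda_{ii}/\lambda)\ge0.$$

Its initial value is $F_0=n\log(1+n\alpha/\lambda)$. By the matrix determinant lemma, step 1 changes $F$ by $\log(1-\ell_i/2)+\theta\log2\le-\theta$. Step 2 changes it by $\log(1+\ell_i)-\theta\log2\le-\theta/6$. By concavity of $\log\det$, a replacement in step 3 lowers it by at least $1$. There are therefore at most $1+6F_0/\theta$ iterations.

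The bound $F\le F_0$ implies $\Lambda_{ii}\le\lambda e^{F_0/\theta}$ and $P\preceq e^{F_0}\Lambda$. The program in step 3 is strictly feasible, and its relevant sublevel sets have exponentially bounded radius. The ellipsoid method therefore solves it to accuracy $1/2$ in polynomial time. Round $P'$ and the unobserved entries of $X'$ to multiples of $g=\lambda/(6n^2)$, and add $2ngI$ to $P'$. This preserves feasibility, costs at most another $1/2$, and keeps all bit lengths polynomial.

**Accuracy.** At termination all $\ell_i\le4\theta$, and the optimal value in step 3 exceeds $d-2$. We bound $d$ by exhibiting a good feasible pair.

Multiply $A$, $X$ and $P$ on both sides by $\Lambda^{-1/2}$, and keep their names. In these coordinates $r_1(A)\le r$ and $\ell_i=\ell_i^1(P)$. The objective in step 3 is $\operatorname{tr}HP'H$, where $H=(P+I)^{-1/2}$.

Put $h=d+r$. Since $-P\preceq X\preceq P$, we have $r_1(X-A)\le4d+r\le4h$. Apply Lemma 4.6 at level $1$, with $M_0=X-A$ and $K=|M_0|$. Writing $J=S^c$, we obtain

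$$|J|\le12nh/L,\qquad\|M\|_*\le12h,\qquad\operatorname{tr}\Gamma\le12\gamma h,\qquad\sum_{i\in J}\ell_i\le4\theta|J|\le\gamma h. \tag{4}$$

The matrix $X'=X-M$ agrees with $A$ on $\Omega$ and on $S\times S$. Let $Y=HX'H$. The pair $(X',H^{-1}|Y|H^{-1})$ is feasible and has value $\|Y\|_*$.

To bound this value, put $Q=H(P+|M|)H$. Then

$$-Q\preceq Y\preceq Q,\qquad\operatorname{tr}Q\le13h,\qquad Q\preceq I-H\Pi_JH+H\Gamma H. \tag{5}$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{He_i:i\in J\}$. This space contains the range of $H\Pi_JH$, whose trace is $\sum_{i\in J}(1-\ell_i)$. By (4) and (5),

$$\operatorname{tr}\Pi Q\le\sum_{i\in J}\ell_i+\operatorname{tr}\Gamma\le13\gamma h.$$

We can write $Y=Q^{1/2}OQ^{1/2}$ with $\|O\|\le1$. Consequently

$$\|\Pi Y\|_*\le(\operatorname{tr}\Pi Q\cdot\operatorname{tr}Q)^{1/2}\le13\sqrt\gamma\,h.$$

It remains to bound $Y_0=(I-\Pi)Y(I-\Pi)$. The rows of $H(I-\Pi)$ indexed by $J$ vanish, and $X'_S=A_S$. Hence $Y_0=(I-\Pi)HAH(I-\Pi)$, so $r_1(Y_0)\le r$. By (5), both $Y_0$ and $-Y_0$ are bounded above by $I$ plus a PSD matrix of trace at most $12\gamma h$. The eigenvalues of $|Y_0|$ therefore exceed $1$ by at most $24\gamma h$ in total. Altogether,

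$$d-2\le\|Y\|_*\le\|Y_0\|_*+2\|\Pi Y\|_*\le r+(24\gamma+26\sqrt\gamma)h\le r+\tfrac12(d+r).$$

Thus $d\le7r$ and $h\le8r$.

Because step 2 does not apply, at most $2d/\theta\le Cnr/L$ indices have $\Lambda_{ii}>\lambda$. Remove these from $S$. On the remaining indices our change of coordinates was division by $\lambda$. In the original coordinates, (4) gives $\|(X-A)_S\|_*\le96\lambda r$ and $|S^c|\le Cnr/L$. ∎

## 5 Proofs of Theorems 2 and 3

We first extend Lemma 4.4 to arbitrary leverage scores.

**Lemma 5.1.** *Let $Z$ be PSD and put $d'=(1+\eta)d_\lambda^{\rm loc}(Z)+\eta$. There is a set $S$ with $|S^c|\le nd'/L$ and $d_\lambda(Z_S)\le d'$.*

*Proof.* For $w\in(0,1]^n$, let $W=\operatorname{diag}(\sqrt{w_i})$. Choose $w$ to minimize

$$\log\det(I+WZW/\lambda)-\frac Ln\sum_i\log w_i.$$

The derivative with respect to $\log w_i$ is $\ell_i^\lambda(WZW)-L/n$. At the minimizer every score is therefore at most $L/n$, with equality when $w_i<1$. Since $d_\lambda^{\rm loc}(WZW)\le d_\lambda^{\rm loc}(Z)$, Lemma 4.4 gives $d_\lambda(WZW)\le d'$. Take $S=\{i:w_i=1\}$. ∎

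*Proof of Theorem 2.* Part (a) is Lemma 4.6 with $M_0=Z-K$.

For (b), let $\mathcal W$ be the space of vectors whose restriction to every block $B$ lies in the range of $K_B$. Since $K$ is PSD, its columns lie in $\mathcal W$. Consider the symmetric matrices that have columns in $\mathcal W$ and agree with $K$ on $\Omega$. They form an affine space $K+\mathcal M$, which Gaussian elimination computes from the observations.

Let $Z$ be the orthogonal projection onto $\mathcal W$. For each $S$, the rank of $Z_S$ is the dimension of the restriction of $\mathcal W$ to $S$. In particular $d_\lambda^{\rm loc}(Z)\le r$ for all $\lambda$. Apply Lemma 5.1, and let $\lambda\to0$ along a sequence on which $S$ is constant. This gives $|S^c|\le2nr/L$ and $\operatorname{rank}Z_S\le2r$.

For $M\in\mathcal M$, the matrix $M_S$ vanishes on $\Omega$ and has rank at most $2r$. One of $\pm M_S$ therefore has a negative part of rank at most $r$. Lemma 4.6, again with $\lambda\to0$, shows that $M$ vanishes after at most $5nr/L$ indices are deleted in total.

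A generic $M\in\mathcal M$ is nonzero at every entry that varies over $K+\mathcal M$. Hence one set of at most $5nr/L$ indices covers all varying entries. While a varying entry $(i,j)$ remains, delete $i$ and $j$. Each such step removes a member of the cover, so at most $10nr/L$ indices are deleted. Every remaining entry is determined and equals that of $K$. ∎

*Proof of Theorem 3.* The completions form a compact convex set. Each $\ell_i^\lambda(Z)=1-\lambda[(Z+\lambda I)^{-1}]_{ii}$ is concave, so the objective is convex.

At the minimizer, write $\ell_i=\ell_i^\lambda(Z)$ and $a_i=\lambda(Z+\lambda I)^{-1}e_i$. Then

$$\mathbb E(\hat f_i-f_i)^2=a_i^{\mathsf T}Ka_i+\lambda\|e_i-a_i\|^2=\lambda\ell_i+a_i^{\mathsf T}(K-Z)a_i.$$

The derivative of $\ell_i$ in the feasible direction $K-Z$ is $a_i^{\mathsf T}(K-Z)a_i/\lambda$. Optimality thus gives $\sum_ip_i\,a_i^{\mathsf T}(K-Z)a_i\le0$. Since $xe^{-x}\le1-e^{-x}$,

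$$\sum_ip_i\,\mathbb E(\hat f_i-f_i)^2\le\lambda\sum_ip_i\ell_i\le\lambda V,\qquad\text{where } V=\tau\sum_i(1-p_i).$$

Apply Lemma 5.1 to $Z$. Since $d_\lambda^{\rm loc}(Z)=d_\lambda^{\rm loc}(K)\le d_\lambda(K)$, we have $d'\le(1+2\eta)d_\lambda(K)$. The Schur complement formula gives $\sum_{i\in S}\ell_i\le d_\lambda(Z_S)$. Therefore

$$V\le\sum_i\min(\ell_i,\tau)\le d'+\tau|S^c|\le(1+\varepsilon/2)(1+2\eta)d_\lambda(K)\le(1+\varepsilon)d_\lambda(K),$$

where the last step uses $6\eta\le\varepsilon$. Both claims follow. ∎

## 6 Future work

**Overhead.** The factor $\exp(C(\log\log L)^3)$ comes from the seed length in Proposition 4.1. Seeds of length $O(\log(k/\delta))$ with the same entropy loss would reduce it to a power of $\log L$.

**Running time.** Can Theorem 1 be attained by a first-order method whose cost is nearly linear in $n$?

**Other fields.** Our proofs use positivity throughout. We do not know an explicit pattern of comparable size over finite fields.

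## References

[Bac12] F. Bach. Sharp analysis of low-rank kernel matrix approximations. arXiv:1208.2015, 2012.

[BDM+24] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and D. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. ITCS, 2024.

[BDWY11] B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC, 2011.

[BJ14] S. Bhojanapalli and P. Jain. Universal matrix completion. ICML, 2014.

[BY14] W. Bishop and B. Yu. Deterministic symmetric positive semidefinite matrix completion. NIPS, 2014.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[CT10] E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inform. Theory, 2010.

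[DPVR12] A. De, C. Portmann, T. Vidick and R. Renner. Trevisan's extractor in the presence of quantum side information. SIAM J. Comput., 2012.

[DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[FHB03] M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. American Control Conference, 2003.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. System Sci., 2002.

[GW97] O. Goldreich and A. Wigderson. Tiny families of functions with random properties. Random Structures Algorithms, 1997.

[Har26] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[HD14] H. Hakim Javadi and Y. Deshpande. An efficient algorithm for low-rank kernel regression. CS 229T project report, 2014.

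[HLW06] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc., 2006.

[HSS14] E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. Random Structures Algorithms, 2014.

[KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.

[KMO10] R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. IEEE Trans. Inform. Theory, 2010.

[RVW00] O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders and extractors. FOCS, 2000.

[Tre01] L. Trevisan. Extractors and pseudorandom generators. J. ACM, 2001.

[WZ99] A. Wigderson and D. Zuckerman. Expanders that beat the eigenvalue bound. Combinatorica, 1999.

[YCT+26] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

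## A Proof of Lemma 4.3

It suffices to build an $(R,4\delta)$-sampler on some set of size $n'\in[n,4n]$. Restricting its blocks to $[n]$ and multiplying $m$ by $n/n'$ gives an $(R/4,4\delta)$-sampler, as one sees by extending the $\rho_i$ by zero. The constant factors are absorbed by adjusting $R$ and $\delta$.

**Parameters.** Choose $j=O(\log(R/\delta))$ with $0.9^j\le\delta/\sqrt R$, and put $u=3j$. Choose a power of two $m$ such that $k=u+\log_2m$ satisfies

$$m\ge(R+1)(k/\delta)^{C_0}.$$

This is possible with $k=O(\log(R/\delta))$ and $m\le R(\delta^{-1}\log R)^C$. Let $\mathrm{Ext}$ be the map of Proposition 4.1.

**A sampler on $\{0,1\}^k$.** Given $q\times q$ matrices $0\preceq\rho_b\preceq I$, put $\kappa=\operatorname{tr}\bar\rho+q/R$. Append one coordinate and set

$$\omega_b=\frac{\rho_b\oplus(q/R)}{2^k\kappa},\qquad\omega=\frac{I_q\oplus(q/R)}{2^k\kappa}.$$

The $\omega_b$ have total trace $1$, and $\operatorname{tr}\omega\le(R+1)2^{-k}\le2^{-u}(\delta/k)^{C_0}$. Proposition 4.1, restricted to the first $q$ coordinates, gives

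$$\mathbb E_{s,y}\Big\|\frac1m\sum_{b:\,\mathrm{Ext}(b,s)=y}\rho_b-\bar\rho\Big\|_*\le\delta(\operatorname{tr}\bar\rho+q/R). \tag{6}$$

**A sampler for $n\ge2^k$.** Take the ground set $\mathbb Z_v^2\times\{0,1\}^k$, with $v=\lceil(n/2^k)^{1/2}\rceil$. Each $y\in\{0,1\}^{3j}$ specifies a composition $\pi_y$ of $j$ permutations from Proposition 4.2. Define groups and blocks by

$$G_{s,a}=\{(\pi_{\mathrm{Ext}(b,s)}a,\ b):b\in\{0,1\}^k\},\qquad B_{s,a,s',y}=\{(a',b)\in G_{s,a}:\mathrm{Ext}(b,s')=y\}.$$

For each $(s,s')$, the $v^22^u$ blocks partition the ground set. Thus $\mathbb P(i\in B)=m/n'$.

Now let matrices $\rho_{(a,b)}$ be given, and again put $\kappa=\operatorname{tr}\bar\rho+q/R$. Write $\rho^{a}$ for their average over $\{a\}\times\{0,1\}^k$, and $\rho^{s,a}$ for their average over $G_{s,a}$. We compare $\rho_B$ with $\bar\rho$ in three steps.

First, each group is indexed by $b\in\{0,1\}^k$. Applying (6) within each group and averaging gives

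$$\mathbb E\|\rho_B-\rho^{s,a}\|_*\le\delta\kappa.$$

Second,

$$\rho^{s,a}=\mathbb E_y\Big[\frac1m\sum_{b:\,\mathrm{Ext}(b,s)=y}\rho_{(\pi_ya,b)}\Big].$$

For each $y$, the point $\pi_ya$ is uniform when $a$ is. The triangle inequality and (6), applied within each set $\{a\}\times\{0,1\}^k$, give

$$\mathbb E_{s,a}\|\rho^{s,a}-\mathbb E_y\rho^{\pi_ya}\|_*\le\delta\kappa.$$

Third, apply Proposition 4.2 entrywise. Since $\|\rho^a\|_F^2\le\operatorname{tr}\rho^a$,

$$\mathbb E_a\|\mathbb E_y\rho^{\pi_ya}-\bar\rho\|_*\le\sqrt q\;0.9^j\big(\mathbb E_a\|\rho^a\|_F^2\big)^{1/2}\le\delta\sqrt{(q/R)\operatorname{tr}\bar\rho}\le\delta\kappa.$$

Hence $\mathbb E\|\rho_B-\bar\rho\|_*\le3\delta\kappa$.

The mean block size is $m$. Replace every block larger than $m/\delta$ by the empty set. This affects at most a $\delta$ fraction of the blocks, so it adds at most $\delta\operatorname{tr}\bar\rho$ to the error. Each index now lies in at most $2^{2t}$ blocks, each of size at most $m/\delta$. This gives the stated row count and construction time.

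**Smaller $n$.** If $n\le m$, use the single block $[n]$, with nominal size $n$. If $m<n<2^k$, replace $k$ by $\lceil\log_2n\rceil$ and $u$ by $k-\log_2m$. Use the blocks in (6), emptying the oversized ones as above. ∎

## B Proof of Lemma 4.4

Choose vectors $z_i$ with $\langle z_i,z_j\rangle=nZ_{ij}/\lambda$, and let $\rho_i=z_iz_i^{\mathsf T}$. Then

$$d:=d_\lambda(Z)=d_1(\bar\rho),\qquad d_\lambda^{\rm loc}(Z)=\mathbb E\,d_1(\rho_B).$$

The function $d_1$ is concave and increasing, and $\mathbb E\rho_B\preceq\bar\rho$. This proves the first assertion.

For the second, put $x_i=(I+\bar\rho)^{-1/2}z_i$, so that $\|x_i\|^2=n\ell_i^\lambda(Z)\le L$. Define

$$\Sigma=\frac1n\sum_ix_ix_i^{\mathsf T},\qquad\Sigma_B=\frac1m\sum_{i\in B}x_ix_i^{\mathsf T},\qquad N_B=(\Sigma_B-\Sigma-\delta I)_+.$$

Here $\Sigma=I-(I+\bar\rho)^{-1}$ and $\operatorname{tr}\Sigma=d$. Applying (2) to the scalars $\|x_i\|^2/L$ gives

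$$\mathbb E\,|\operatorname{tr}\Sigma_B-d|\le\delta(d+1). \tag{7}$$

We will also show that

$$\mathbb E\operatorname{tr}N_B\le C\delta(d+1). \tag{8}$$

**The lemma follows from (8).** Let $V_B=(1+\delta)I+N_B$. We have

$$\Sigma_B\preceq I-\Sigma+\Sigma_B=(I+\bar\rho)^{-1/2}(I+\rho_B)(I+\bar\rho)^{-1/2}\preceq V_B.$$

Therefore

$$d_1(\rho_B)=\operatorname{tr}\big[\Sigma_B(I-\Sigma+\Sigma_B)^{-1}\big]\ge\operatorname{tr}\big[\Sigma_BV_B^{-1}\big].$$

Now $(1+\delta)V_B^{-1}=I-N_BV_B^{-1}$, and $N_BV_B^{-1}$ is PSD. Using $\Sigma_B\preceq V_B$, we get

$$(1+\delta)\,d_1(\rho_B)\ge\operatorname{tr}\Sigma_B-\operatorname{tr}N_B.$$

By (7) and (8), $(1+\delta)d_\lambda^{\rm loc}(Z)\ge d-C\delta(d+1)$. This proves the lemma when $\delta=c\eta$ with $c$ small enough.

**Proof of (8).** Call a block *heavy* if $\operatorname{tr}\Sigma_B>2d$. For a heavy block, $\operatorname{tr}N_B\le\operatorname{tr}\Sigma_B\le2(\operatorname{tr}\Sigma_B-d)$. By (7), heavy blocks contribute at most $2\delta(d+1)$.

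For every other block, let $U_B$ be the orthogonal projection onto the range of $N_B$, and let $k_B$ be its rank. Then

$$0\le\operatorname{tr}N_B=\operatorname{tr}U_B(\Sigma_B-\Sigma)-\delta k_B,$$

so $k_B\le2d/\delta$. Set $U_B=0$ and $k_B=0$ for heavy blocks. It remains to show that

$$\mathbb E_B\operatorname{tr}U_B(\Sigma_B-\Sigma)\le C\delta(d+1). \tag{9}$$

The ambient dimension may be too large for (2) to be useful, so we reduce it by a random map. This map appears only in the analysis. Let $q=\lceil8(d+1)/\delta^2\rceil$, and let $G$ have $q$ rows and independent $\mathcal N(0,1/q)$ entries. A Gaussian moment computation gives

$$\mathbb E_G\|U_BG^{\mathsf T}Gx\|^2=(1+1/q)\|U_Bx\|^2+(k_B/q)\|x\|^2.$$

This differs from $\|U_Bx\|^2$ by at most $\delta\|x\|^2$. Define the truncations

$$\tilde x_i=Gx_i\,\mathbf 1\{\|Gx_i\|\le2\|x_i\|\},\qquad T_B=GU_BG^{\mathsf T}\,\mathbf 1\{\|GU_B\|\le2\}.$$

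For a projection $U$ of rank $k$, we have $\mathbb P(\|GU\|>1+\sqrt{k/q}+t)\le e^{-qt^2/2}$ [DS01]. Since $\max(1,k_B)\le q/4$, each truncation takes effect with probability at most $e^{-q/8}$. The same tail bound gives

$$\mathbb E_G\|U_BG^{\mathsf T}Gx_i\|^4\le\mathbb E_G\big[\|GU_B\|^4\|Gx_i\|^4\big]\le C\|x_i\|^4.$$

By Cauchy–Schwarz and $e^{-q/16}\le C\delta$, every pair $(i,B)$ satisfies

$$\big|\mathbb E_G\,\tilde x_i^{\mathsf T}T_B\tilde x_i-x_i^{\mathsf T}U_Bx_i\big|\le C\delta\|x_i\|^2.$$

Form $\tilde\Sigma$ and $\tilde\Sigma_B$ from the vectors $\tilde x_i$. Since $\mathbb E\operatorname{tr}\Sigma_B\le d$, the left side of (9) is at most

$$C\delta d+\mathbb E_G\mathbb E_B\operatorname{tr}T_B(\tilde\Sigma_B-\tilde\Sigma).$$

For each fixed $G$, apply (2) to the $q\times q$ matrices $\tilde x_i\tilde x_i^{\mathsf T}/(4L)$, with $R=L/\delta^2$. As $\|T_B\|\le4$,

$$\mathbb E_B\operatorname{tr}T_B(\tilde\Sigma_B-\tilde\Sigma)\le4\,\mathbb E_B\|\tilde\Sigma_B-\tilde\Sigma\|_*\le16\delta(d+\delta^2q)\le C\delta(d+1).$$

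This proves (9), and with it (8). ∎
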